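\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}{Remark}

\newcommand{\vX}{\mathbf X}
\newcommand{\vZ}{\mathbf Z}
\newcommand{\vU}{\mathbf U}
\newcommand{\vw}{\mathbf w}
\newcommand{\vf}{\mathbf f}
\newcommand{\vg}{\mathbf g}
\newcommand{\vb}{\boldsymbol\beta}
\newcommand{\va}{\boldsymbol\alpha}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\ind}{\mathbb I}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\HS}{\mathrm{HS}}

\title{Testing Linear Operator Constraints against Arbitrary Bounded Alternatives: Sharp Rates for Discretely Observed Responses with H\"older Errors}
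\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax rates are determined for testing whether the coefficient functions of a function-on-scalar regression lie in a given finite-dimensional space of H\"older functions. Each of $n$ responses is sampled at $N$ random times, possibly on a random fragment only. The alternatives are all measurable functions with a given uniform bound, a class over which uniformly consistent estimation is impossible. Smoothness is imposed instead on the nuisance coefficients and the error paths, which obey a known almost sure H\"older bound of order $H\in(0,1]$. Measurement errors have an unknown law and a known bound $\sigma$. When the sampling density is bounded above and below and the fragments cover each short interval with probability bounded below, we find the $L^2$ separation rate up to constants, simultaneously for all $N\ge2$ and $\sigma\in[0,1]$. Without measurement error, two points per curve attain the rate $n^{-1/2}$ of complete curves if and only if $H>3/4$. The two-point rate changes form at $H=1/4$, $1/2$ and $3/4$, and for every $H$ we find the order of $N$ needed for the root-$n$ rate. That rate is unattainable with one point per curve, with $\sigma\gg n^{-1/2}$, or, for fixed $N$, when the almost sure bound is weakened to a moment bound.
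\end{abstract}

\section{Introduction}

We study how little of each response curve has to be observed for a test of shape constraints to keep the detection rate that it has with complete curves. The setting is that of Park, Han and Simpson \cite{PHS}. The responses follow the function-on-scalar model
\begin{equation}\label{model}
Y_i(t)=\vX_i^\top\vb(t)+\vZ_i^\top\va(t)+\epsilon_i(t)\qquad(t\in[0,1],\ i=1,\ldots,n),
\end{equation}
where $\vb=(\beta_1,\ldots,\beta_p)^\top$ is of interest, $\va$ is a $q$-variate nuisance coefficient, and $\epsilon_i$ is a centered error process. Let $V=\{v_1,\ldots,v_d\}$ be an orthonormal set, let $\cL$ be the coordinatewise $L^2$-projection onto its span, and put $\cC=\mathcal I-\cL$. The hypothesis is
\begin{equation}\label{null}
H_0:\ \cC\vb=\mathbf 0 .
\end{equation}

With complete curves, the error of the pointwise least-squares estimator does not depend on $\vb$. The $L^2$ statistic of \cite{PHS} therefore detects every alternative with $\|\cC\vb\|_2\gg n^{-1/2}$, uniformly and however irregular $\vb$ is. For discrete observations, \cite{PHS} recover this statistic by smoothing each curve. Their result allows measurement error, but it requires $n^\theta$ points per curve with $\theta>5/3$. It also requires $\max_i\|Y_i'\|_\infty$ to be bounded in probability. For i.i.d.\ curves this is an almost sure Lipschitz bound, and it restricts the alternative as well as the error. We keep such a bound on the error, remove it from the alternative, and ask how many points are then needed.

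Earlier work gives little reason to expect that a few points could suffice. Uniformly consistent testing in $L^2$ normally requires smooth alternatives \cite{IS,Janssen}. In Gaussian regression with known variance, smoothness can be dropped if distance is measured at the design points, but the rate is then $n^{-1/4}$ \cite{Baraud}; see \cite{KK} for a related phenomenon in heteroskedasticity testing. For functional data, the transition from sparse to dense designs in mean estimation is described in \cite{CY,ZW}, and a goodness-of-fit test for sparse designs is developed in \cite{PS}. The closest result known to us is that of Mostafaiy and Dawood \cite{MD}. For Sobolev alternatives of order $s$ they obtain the separation rate $(nN)^{-2s/(4s+1)}\vee n^{-1/2}$, so that the root-$n$ rate needs $N\gtrsim n^{1/(4s)}$. They assume that the within-subject score covariance is uniformly nondegenerate, which excludes continuous paths observed without noise. For nondegenerate covariances, using the within-subject correlation is known to improve constants \cite{Wang03}.

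Our contribution is the minimax separation rate over \emph{all} bounded measurable alternatives, when the error paths obey a known H\"older bound of order $H$ and the measurement errors are bounded by $\sigma$. The upper and lower bounds match, including logarithmic factors, for every $H\in(0,1]$, $N\ge2$ and $\sigma\in[0,1]$. They cover the composition of partial observation and discrete sampling introduced in \cite{PHS}. In the noiseless case with Lipschitz errors, the $n^{5/3}$ points can be replaced by two, and the power is uniform over a class in which $\vb$ cannot be estimated at all. Two noiseless points suffice exactly when $H>3/4$. In the other direction, if the measurement error has a fixed size and an unknown law, no finite number of points gives uniform power against shrinking alternatives in this class.

Several tools are borrowed. Rejecting on a pair of points that violates a Lipschitz bound is standard in property testing \cite{JR,BRY}, and our regularization lemma uses McShane's extension formula \cite{McShane}. Quadratic statistics and random-sign priors are classical \cite{IS}, and the confounding of a rough mean with noise appears in \cite{WBCL}. The main additional steps are a quadratic statistic built from within-curve increments at all scales, and an error process that hides each sign of the prior behind its own independent variable.

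Section \ref{sec:main} presents the test and the results, and Section \ref{sec:disc} discusses their limits. The proofs are collected in the Appendix.

\section{Main results}\label{sec:main}

\subsection{Partially and discretely observed responses}

Subject $i$ has sampling times $T_{i1},\ldots,T_{iN}$ and a random closed set $\mathscr I_i\subset[0,1]$. We observe $\mathscr I_i$ and, for those $m$ with $T_{im}\in\mathscr I_i$, the time $T_{im}$ and the value
\[
Y_{im}^*=Y_i(T_{im})+\varepsilon_{im}.
\]
Ordinary discrete sampling is the case $\mathscr I_i=[0,1]$. For a scalar or vector function, write $\|f\|_\infty=\sup_t\|f(t)\|$ and $[f]_H=\sup_{s\ne t}\|f(s)-f(t)\|/|s-t|^H$. Let $\cD_j$ be the partition of the domain into dyadic intervals of length $h_j=2^{-j}$. Fix $H\in(0,1]$, $\gamma\in(0,1]$ and an integer $j_0\ge0$, and assume the following.

\begin{itemize}
\item[C1:] The covariates are fixed or conditioned on, with $\|\vX_i\|,\|\vZ_i\|\le1$. The subjects are split into three groups $G_0,G_1,G_2$. In each group, the smallest eigenvalue of $\sum_i\vU_i\vU_i^\top$ is at least $\gamma n$, where $\vU_i=(\vX_i^\top,\vZ_i^\top)^\top$.
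\item[C2:] $[v_l]_H<\infty$ for all $l$, $\|\va\|_\infty\le1$ and $[\va]_H\le1$. Each $\epsilon_i$ has mean zero, $E\|\epsilon_i\|_\infty^2\le1$, and $[\epsilon_i]_H\le1$ almost surely.
\item[C3:] The $T_{im}$ have a common density $\lambda$ with $\gamma\le\lambda\le1/\gamma$. The $\mathscr I_i$ have a common law with $P(Q\subset\mathscr I_i)\ge\gamma$ for all $Q\in\cD_{j_0}$.
\item[C4:] For each $i$, the $\varepsilon_{im}$ are identically distributed with mean zero and $|\varepsilon_{im}|\le\sigma$, where $\sigma\in[0,1]$. All the $\epsilon_i$, $\mathscr I_i$, $T_{im}$ and $\varepsilon_{im}$ are independent.
\end{itemize}

The unit bounds only fix the scale. The constants in C1--C4 are known, while $\va$, $\lambda$ and the laws of $\epsilon_i$, $\varepsilon_{im}$ and $\mathscr I_i$ are unknown. Both $N$ and $\sigma$ may depend on $n$.

Let $\cB$ be the set of all Borel functions $\vb$ with $\|\vb\|_\infty\le1$, and let $\cB_0$ consist of those whose coordinates lie in $\mathrm{span}\,V$. The minimax risk at separation $\rho$ is
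\[
\cR_n(\rho)=\inf_\varphi\Big\{\sup_{\vb\in\cB_0}E\varphi+\sup_{\vb\in\cB,\ \|\cC\vb\|_2\ge\rho}E(1-\varphi)\Big\}.
\]
The infimum is over all tests. Both suprema also run over the unknown quantities allowed by C2--C4, and an empty supremum is zero. We show that the critical separation is $\rho_n$, where
\begin{equation}\label{rate}
\rho_n^2=\frac1n+\sigma^2+
\begin{cases}
(nN^2)^{-2H}+(nN^{2H+1})^{-4H/(4H+1)},&0<H<1/2,\\
(nN^2\log n)^{-2/3},&H=1/2,\\
(nN^2)^{-4H/3},&1/2<H<3/4,\\
(nN^2)^{-1}\sqrt{\log n},&H=3/4,\\
0,&3/4<H\le1.
\end{cases}
\end{equation}
Throughout, $a\in(0,1)$ is a prescribed error probability. Unless stated otherwise, constants depend only on $(a,H,p,q,V,\gamma,j_0)$. This includes the constants implicit in $\lesssim$ and $\asymp$.

\subsection{The test statistic}\label{sec:test}

Let $N\ge2$. Put $\omega(s,t)=|s-t|^H+\sigma$ and
\[
\kappa_0=2+\sup_{\vf\in\cB_0}[\vf]_H,\qquad
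\kappa_1=(\kappa_0+2)\sqrt{2/\gamma},\qquad
\kappa_2=2\sqrt p\,\kappa_1+\kappa_0 .
\]
These are finite because $\cB_0$ is a bounded set in a finite-dimensional space. The first part of the test is a \emph{screen}. It rejects if two recorded values of one subject satisfy
\begin{equation}\label{screen}
|Y_{im}^*-Y_{im'}^*|>\kappa_0\,\omega(T_{im},T_{im'}).
\end{equation}
This cannot happen under $H_0$.

The second part is aimed at the alternatives that pass the screen. Let $Q_j(t)\in\cD_j$ be the interval containing $t$, and let $Q_j'(t)=Q_{j-1}(t)\setminus Q_j(t)$ be its sibling. Define
\[
K_j(t,s)=2^j\,\ind\{s\in Q_j(t)\},\qquad
K_j'(t,s)=2^j\,\ind\{s\in Q_j'(t)\},\qquad
\delta_i(t)=\ind\{Q_{j_0}(t)\subset\mathscr I_i\},
\]
and $b(t)=E\delta_i(t)\in[\gamma,1]$. For $i\in G_\iota$, let $\vw_i$ consist of the first $p$ coordinates of $(\sum_{i'\in G_\iota}\vU_{i'}\vU_{i'}^\top)^{-1}\vU_i$. These least-squares weights satisfy
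\begin{equation}\label{weights}
\sum_{i\in G_\iota}\vw_i\vX_i^\top=I_p,\qquad
\sum_{i\in G_\iota}\vw_i\vZ_i^\top=0,\qquad
\|\vw_i\|\lesssim n^{-1}.
\end{equation}

We fit the null model on $G_0$. With $\mathbf v=(v_1,\ldots,v_d)^\top$, let $\hat\vb_0$ minimize over $\vf\in\cB_0$ the Frobenius norm of
\[
\Phi(\vf)=\frac1N\sum_{i\in G_0}\sum_{m=1}^N\delta_i(T_{im})\{Y_{im}^*-\vX_i^\top\vf(T_{im})\}\,\vw_i\mathbf v(T_{im})^\top .
\]
For $i\in G_1\cup G_2$, put $R_{im}=Y_{im}^*-\vX_i^\top\hat\vb_0(T_{im})$. Let $D_{imm'}$ be the increment $R_{im}-R_{im'}$ clipped to the interval with endpoints $\pm\kappa_2\,\omega(T_{im},T_{im'})$.

Three resolution levels are used. Set $\ell=\max(j_0,\lceil\log_2N\rceil)$, so that $h_\ell\asymp1/N$. Set $k=\ell+1$ if $H\ne1/2$, and $k=\ell+\lceil\frac18\log_2n\rceil$ if $H=1/2$. Let $J$ be the smallest nonnegative integer with $h_J^H\le\rho_n$. For $\ell<l\le j$, define
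\begin{align*}
A_i(t)&=\frac{\delta_i(t)}N\sum_mK_k(t,T_{im})R_{im},\\
B_{i;j,l}(t)&=\frac{\delta_i(t)}{N(N-1)}\sum_{m\ne m'}K_j(t,T_{im})K_l'(t,T_{im'})D_{imm'} .
\end{align*}
Only recorded values enter these functions. We collect them in an element $\xi_i$ of a direct sum of copies of $L^2[0,1]$:
\begin{equation}\label{feature}
\xi_i=\begin{cases}
A_i,&J\le k,\\
\big(A_i,\ (k-\ell)^{-1}\sum_{l=\ell+1}^kB_{i;J,l}\big),&J>k,\ H\le1/2,\\
\big(A_i,\ B_{i;k+1,k+1},\ldots,B_{i;J,J}\big),&J>k,\ H>1/2.
\end{cases}
\end{equation}
The statistic is
\[
S_n=\langle\Xi_1,\Xi_2\rangle,\qquad\Xi_\iota=\sum_{i\in G_\iota}\vw_i\otimes\xi_i .
\]
We reject $H_0$ if \eqref{screen} occurs or if $S_n>C_1\rho_n^2$.

\subsection{Separation rates and power considerations}\label{sec:rates}

\begin{thm}\label{thm:upper}
Assume C1--C4. There are constants $C_1,C_2,n_0$ such that the following holds for all $n\ge n_0$, $N\ge2$ and $\sigma\in[0,1]$. The test of Section \ref{sec:test} has size at most $a/2$, and its power is at least $1-a/2$ at every $\vb\in\cB$ with $\|\cC\vb\|_2\ge C_2\rho_n$. In particular, $\cR_n(C_2\rho_n)\le a$.
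\end{thm}

\begin{thm}\label{thm:lower}
Assume C1--C4. There are constants $c_1>0$ and $n_0$ such that $\cR_n(c_1\rho_n)\ge1-a$ for all $n\ge n_0$, $N\ge2$ and $\sigma\in[0,1]$. This remains true if it is known that $\va=\mathbf 0$ and $\mathscr I_i=[0,1]$, and $\lambda$ is any given density satisfying C3.
\end{thm}

Say that \emph{uniform root-$n$ detection} is possible if for every $a$ there is a $C$ with $\limsup_n\cR_n(Cn^{-1/2})\le a$. This corresponds to $\tau=1$ in the local alternatives $\vb_0+n^{-\tau/2}\boldsymbol\Delta$ of \cite{PHS}, with the direction $\boldsymbol\Delta$ now free to change with $n$.

\begin{cor}\label{cor}
Under C1--C4 with $N\ge2$, uniform root-$n$ detection is possible if and only if $\sigma=O(n^{-1/2})$ and $N_n^*=O(N)$, where $N_n^*$ is given in Table \ref{tab}. In particular, for $\sigma=0$ and any fixed $N\ge2$, it is possible if and only if $H>3/4$.
\end{cor}

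\begin{proof}
By the two theorems, the property is equivalent to $\rho_n^2=O(1/n)$. Solve for $N$ in each term of \eqref{rate}. For $H<1/2$, the term $(nN^2)^{-2H}$ requires $N\gtrsim n^{(1-2H)/(4H)}$. This is the weaker of the two requirements, since $1-2H\le1/(1+2H)$.
\end{proof}

\begin{table}[h]
\centering
\caption{The squared separation rate with two noiseless points per curve, and the order of the number of points needed for the root-$n$ rate.}\label{tab}
\vspace{2mm}
\begin{tabular}{lll}
\toprule
Error smoothness&$\rho_n^2$ for $N=2$, $\sigma=0$&$N_n^*$\\
\midrule
$0<H\le1/4$&$n^{-2H}$&$n^{1/\{4H(2H+1)\}}$\\
$1/4<H<1/2$&$n^{-4H/(4H+1)}$&$n^{1/\{4H(2H+1)\}}$\\
$H=1/2$&$(n\log n)^{-2/3}$&$n^{1/4}(\log n)^{-1/2}$\\
$1/2<H<3/4$&$n^{-4H/3}$&$n^{(3-4H)/(8H)}$\\
$H=3/4$&$n^{-1}\sqrt{\log n}$&$(\log n)^{1/4}$\\
$3/4<H\le1$&$n^{-1}$&$2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{rmk}
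The value $3/4$ has a simple explanation when $N=2$ and $\sigma=0$. A fraction of order $h$ of the subjects have their two times about $h$ apart, and their error increments are of order $h^H$. Each of the $h^{-1}$ detail coefficients at scale $h$ is then measured with variance $h^{2H-1}/n$. Their sum of squares fluctuates by $h^{2H-3/2}/n$, which is summable over dyadic scales exactly when $H>3/4$. This calculation presumes that the increments of $\vb$ are also of order $h^H$. Lemmas \ref{lem:screen} and \ref{lem:reg} show that an alternative likely to pass the screen is close to one with that property.
\end{rmk}

\begin{rmk}
If $\sigma=0$ and $H\ge1/4$, restricting the alternatives to $[\vb]_H\le1$ does not improve the rate. For $1/4\le H<1/2$ the term $(nN^2)^{-2H}$ is dominated by the next one, and the lower bounds for all the remaining terms use only such alternatives. Also, the error laws in our lower bounds are the same for all subjects when the first covariate is constant, as in a test for the shape of a trend.
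\end{rmk}

\subsection{Three impossibility results}\label{sec:imp}

\begin{prop}\label{prop}
Assume C1--C4, except as modified in (iii).
\begin{enumerate}
\item[(i)] For all $n$, $N$ and $\sigma$, every estimator satisfies $\sup_{\vb\in\cB}E\|\hat\vb-\vb\|_2^2\ge1$. Thus no estimator has a smaller maximum risk than $\hat\vb=\mathbf 0$.
\item[(ii)] If $N=1$, there is a $c>0$ with $\cR_n(c)=1$ for all $n$.
\item[(iii)] Fix $N\ge2$ and $r\ge1$, and replace the almost sure bound in C2 by $E[\epsilon_i]_H^r\le1$. Then $\cR_n(\rho)\ge1-a$ for $\rho^2=c\,n^{-1+1/(rH+2)}$, even if $\sigma=0$. Here $c>0$ may also depend on $N$ and $r$.
\end{enumerate}
\end{prop}

\begin{rmk}
Part (iii) shows that a pathwise bound of the type used in \cite{PHS} cannot be replaced by a moment of any order. Gaussian errors cost at most a logarithm. Suppose that the $\epsilon_i$ are i.i.d.\ centered Gaussian processes with $H$-H\"older paths. By Fernique's theorem, $\max_i[\epsilon_i]_H\le L_n=C\sqrt{\log n}$ with probability tending to one, for a $C$ depending on their law. The processes $\epsilon_i\ind\{[\epsilon_i]_H\le L_n\}$ are centered by symmetry. Applying Theorem \ref{thm:upper} to $Y_{im}^*/L_n$ gives detection at separation $O(\rho_n\sqrt{\log n})$.
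\end{rmk}

\section{Discussion}\label{sec:disc}

We have determined how much of each curve a test of \eqref{null} needs when the alternative is only assumed to be bounded. Under C1--C4 the answer is governed by the regularity of the error paths and the size of the measurement error. Reconstruction of the individual curves is unnecessary, and so is consistent estimation of the coefficient.

The results concern rates. The critical value comes from a moment inequality and will be conservative, and we have not studied finite-sample performance. The test uses $H$, $\sigma$ and a bound on the H\"older constant, and we do not treat adaptation to them. The term $\sigma^2$ in \eqref{rate} arises because the law of the measurement error is unknown. The sharp rate for a known law remains open, as do the exact logarithmic factor for Gaussian paths and the case of irregular nuisance coefficients.

\appendix
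\section{Technical Details}

\subsection{Technical details for the upper bound}

Fix $\vb\in\cB$, and write $|\cdot|$ for the Lebesgue measure of a set. Define the symmetric set of violating pairs and the measure of its sections by
\[
\cE=\{(s,t):Q_\ell(s)=Q_\ell(t),\ \|\vb(s)-\vb(t)\|>\kappa_1\omega(s,t)\},\qquad
\nu(s)=|\{t:(s,t)\in\cE\}| .
\]
Then $\nu\le h_\ell$ and $\int\nu=|\cE|$. Under $H_0$ the set $\cE$ is empty.

\begin{lem}\label{lem:screen}
The screen fails to reject with probability at most $\exp\{-cn\min(1,N^2|\cE|)\}$, for a constant $c>0$.
\end{lem}

\begin{proof}
Assume $|\cE|>0$. Let $\cE_i$ be the set of $(s,t)\in\cE$ with $|\vX_i^\top\{\vb(s)-\vb(t)\}|>(\kappa_0+2)\omega(s,t)$. For a unit vector $\mathbf u$, C1 gives $\sum_i(\vX_i^\top\mathbf u)^2\ge\gamma n$, with every term at most one. Hence at least $\gamma n/2$ terms are at least $\gamma/2$. It follows that $\sum_i|\cE_i|\ge\gamma n|\cE|/2$.

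Let $M_i$ count the pairs $m<m'$ with $(T_{im},T_{im'})\in\cE_i$ and $\delta_i(T_{im})=1$. Both values of such a pair are recorded. The pair satisfies \eqref{screen}, because the nuisance term and the two kinds of error contribute at most $2\omega$ to the increment. Put $x_i=N^2|\cE_i|$. Then $EM_i\gtrsim x_i$. Separating pairs of pairs by the number of indices they share gives
\[
EM_i^2\lesssim N^2|\cE_i|+N^3h_\ell|\cE_i|+N^4|\cE_i|^2\lesssim x_i+x_i^2 .
\]
By the Cauchy--Schwarz inequality,
\[
P(M_i>0)\gtrsim\min(1,x_i)\ge\min(1,N^2|\cE|)\,|\cE_i|/|\cE| .
\]
Sum over $i$ and use the independence of the subjects.
\end{proof}

\begin{lem}\label{lem:reg}
Let $e(t)=2\kappa_1\nu(t)^H+2\,\ind\{\nu(t)\ge h_\ell/2\}$. There is a Borel function $\vb^\circ$ such that $\|\vb(t)-\vb^\circ(t)\|\le\sqrt p\,e(t)$ for all $t$, and
\[
\|\vb^\circ(s)-\vb^\circ(t)\|\le2\sqrt p\,\kappa_1\omega(s,t)\qquad\text{whenever }Q_\ell(s)=Q_\ell(t).
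\]
\end{lem}

\begin{proof}
Let $f$ be a coordinate of $\vb$, and let $s,t\in Q\in\cD_\ell$. We claim that
\begin{equation}\label{twopoint}
|f(s)-f(t)|\le\kappa_1(|s-t|^H+2\sigma)+e(s)+e(t).
\end{equation}
If $\nu(s)$ or $\nu(t)$ is at least $h_\ell/2$, this follows from $|f|\le1$. Otherwise take $x$ with $\nu(s)+\nu(t)<x<h_\ell$. The set $Q\cap[s-x,s+x]$ has measure at least $x$, so it contains a point $u$ with $(s,u)\notin\cE$ and $(t,u)\notin\cE$. Passing through $u$ gives
\[
|f(s)-f(t)|\le\kappa_1(|s-t|^H+2x^H+2\sigma).
\]
Let $x$ decrease to $\nu(s)+\nu(t)$ and use the subadditivity of $x\mapsto x^H$ to obtain \eqref{twopoint}.

For $t\in Q$, put
\[
\tilde f(t)=\inf_{s\in Q}\{f(s)+e(s)+\kappa_1\sigma+\kappa_1|s-t|^H\}.
\]
This function has H\"older constant at most $\kappa_1$ on $Q$. Taking $s=t$ gives $\tilde f\le f+e+\kappa_1\sigma$, and \eqref{twopoint} gives $\tilde f\ge f-e-\kappa_1\sigma$. Let $f^\circ(t)$ be the point of $[\tilde f(t)-\kappa_1\sigma,\tilde f(t)+\kappa_1\sigma]$ nearest to $f(t)$. Then $|f-f^\circ|\le e$, and $|f^\circ(s)-f^\circ(t)|\le2\kappa_1\omega(s,t)$ on $Q$. Apply this to every coordinate and every $Q$.
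\end{proof}

In the next two lemmas we condition on the data of $G_0$, so that $\hat\vb_0\in\cB_0$ is fixed. If $B_{i;j,l}$ occurs in \eqref{feature}, then $1\le l\le J$, and so $\sigma\le\rho_n\le2h_l^H$. The two times of a pair contributing to $B_{i;j,l}$ lie in one interval of $\cD_{l-1}$, hence in one interval of $\cD_\ell$. For such a pair,
\begin{equation}\label{Dbound}
|D_{imm'}|\le\kappa_2\,\omega(T_{im},T_{im'})\lesssim h_l^H .
\end{equation}

\begin{lem}\label{lem:mean}
Suppose that $|\cE|\lesssim(nN^2)^{-1}$. There is a nonrandom $\mu$ such that $\|E\Xi_\iota-\mu\|\lesssim\rho_n$ for $\iota=1,2$, and
\[
\|\mu\|+\rho_n\asymp\|\vb-\hat\vb_0\|_2+\rho_n .
\]
\end{lem}

\begin{proof}
\emph{Size of the correction.} Markov's inequality gives $|\{\nu\ge h_\ell/2\}|\le2|\cE|/h_\ell\lesssim1/n$. If $H\le1/2$, Jensen's inequality then yields
\begin{equation}\label{e1}
\|e\|_2^2\lesssim|\cE|^{2H}+n^{-1}\lesssim\rho_n^2 .
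\end{equation}
Put $e_l=\min(e,h_l^H)$. If $H>1/2$, then $e^2\lesssim e^{1/H}$ because $e$ is bounded, and $e_l^2\le e^{1/H}h_l^{2H-1}$. In that case,
\begin{equation}\label{e2}
\|e\|_2^2+\sum_l\|e_l\|_2^2\lesssim\int e^{1/H}\lesssim|\cE|+n^{-1}\lesssim\rho_n^2 .
\end{equation}

\emph{Effect of clipping.} Let $R_{im}^\circ=R_{im}-\vX_i^\top(\vb-\vb^\circ)(T_{im})$, and mark with $\circ$ the statistics computed from these residuals. By Lemma \ref{lem:reg}, $|R_{im}^\circ-R_{im'}^\circ|\le\kappa_2\omega(T_{im},T_{im'})$ for every contributing pair. These increments are therefore not clipped. Clipping is a contraction, so together with \eqref{Dbound} we get
\[
|D_{imm'}-D_{imm'}^\circ|\lesssim e_l(T_{im})+e_l(T_{im'})
\]
for the pairs contributing to $B_{i;j,l}$. The integral operators with kernels $K_j$ and $K_l'$ are contractions of $L^2$ and preserve constants. Hence
\[
\|E(B_{i;j,l}-B_{i;j,l}^\circ)\|_2\lesssim\|e_l\|_2\le\|e\|_2,\qquad
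\|E(A_i-A_i^\circ)\|_2\lesssim\|e\|_2 .
\]
By \eqref{weights}, \eqref{e1} and \eqref{e2}, $\|E\Xi_\iota-E\Xi_\iota^\circ\|\lesssim\rho_n$.

\emph{The unclipped mean.} Put $\vg=\vb^\circ-\hat\vb_0$. Let $P_j\vg(t)$ and $P_j'\vg(t)$ be the $\lambda$-weighted averages of $\vg$ over $Q_j(t)$ and $Q_j'(t)$. Let $\lambda_j(t)$ and $\lambda_j'(t)$ be the ordinary averages of $\lambda$ over these intervals. By \eqref{weights} the nuisance term cancels, and
\[
E\sum_{i\in G_\iota}\vw_iA_i^\circ=b\lambda_kP_k\vg,\qquad
E\sum_{i\in G_\iota}\vw_iB_{i;j,l}^\circ=b\lambda_j\lambda_l'(P_j\vg-P_l'\vg).
\]
Thus $\mu=E\Xi_\iota^\circ$ does not depend on $\iota$. The factors $b$, $\lambda_j$ and $\lambda_l'$ are all of order one, and the $P_j$ are nested orthogonal projections in $L^2(\lambda)$. We claim that
\[
\|\mu\|\asymp\|P_{J\vee k}\,\vg\|_2 .
\]
This is immediate if $J\le k$. If $J>k$ and $H>1/2$, it follows from Pythagoras' theorem in $L^2(\lambda)$ and the identity
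\[
P_j\vg-P_{j-1}\vg=\frac{\lambda_j'}{\lambda_j+\lambda_j'}(P_j\vg-P_j'\vg).
\]
If $J>k$ and $H\le1/2$, the second component of $\mu$ is $P_J\vg$ times a function of order one, minus a remainder. The norm of the remainder is at most a constant times
\[
\max_{\ell<l\le k}\|P_l'\vg\|_2=\max_{\ell<l\le k}\|P_l\vg\|_2\lesssim\|P_k\vg\|_2 .
\]
Now $\|P_k\vg\|_2$ is of the order of the norm of the first component, and $\|P_k\vg\|_2\lesssim\|P_J\vg\|_2$. Both directions of the claim follow.

Finally, Lemma \ref{lem:reg} gives $\|\vg-P_{J\vee k}\,\vg\|_\infty\lesssim h_J^H+\sigma\lesssim\rho_n$ and $\|\vb-\vb^\circ\|_2\lesssim\|e\|_2\lesssim\rho_n$. This proves the last assertion.
\end{proof}

\begin{lem}\label{lem:cov}
For every $\vb\in\cB$, the Hilbert--Schmidt norm of the covariance operator satisfies $\|\Cov(\Xi_\iota)\|_{\HS}\lesssim\rho_n^2$ for $\iota=1,2$.
\end{lem}

\begin{proof}
By independence and \eqref{weights}, it suffices to show that $\|\Cov(\xi_i)\|_{\HS}\lesssim n\rho_n^2$. Drop the index $i$ and write $\xi=(A,B)$, where $B$ may be absent. The Hilbert--Schmidt norm is monotone on positive operators, and $\Cov(\xi)\preceq2\{\Cov(A)\oplus\Cov(B)\}$. We may therefore treat $A$ and $B$ separately.

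Split each covariance by conditioning on $(\epsilon,\mathscr I)$. The conditional mean of $A$ is bounded by a constant times $1+\|\epsilon\|_\infty$. By \eqref{Dbound}, that of $B_{j,l}$ is bounded by a constant times $h_l^H$. The covariances of the conditional means thus have bounded trace, and hence bounded Hilbert--Schmidt norm. Since $n\rho_n^2\ge1$, it remains to bound the expected conditional covariances. Given $(\epsilon,\mathscr I)$, the pairs $O_m=(T_m,\varepsilon_m)$ are i.i.d. Let $\Pi_j$ be the projection with kernel $K_j$, which has rank $2^j$.

The expected conditional variance of $\langle A,u\rangle$ is $\lesssim N^{-1}\|\Pi_ku\|_2^2$. The corresponding operator has Hilbert--Schmidt norm $\lesssim2^{k/2}/N$. This is bounded if $H\ne1/2$. If $H=1/2$, it is of order $n^{1/16}N^{-1/2}$, which is bounded for $N\ge n^{1/8}$. For $N<n^{1/8}$ we have $n\rho_n^2\ge n^{1/6}(\log n)^{-2/3}\gtrsim n^{1/16}$. This settles $A$.

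For $B$, write $\langle B,u\rangle=\sum_l\langle B_{j(l),l},u_l\rangle$. If $H>1/2$, then $j(l)=l$ and the $u_l$ are the components of $u$. If $H\le1/2$, then $j(l)=J$ and $u_l=u/(k-\ell)$. This is a $U$-statistic of order two in the $O_m$, with a kernel satisfying
\[
|\Upsilon(O_1,O_2)|\lesssim\sum_lh_l^H\,|\Pi_{j(l)}u_l(T_1)|\,K_l'(T_1,T_2).
\]
The kernels $K_l'$ have disjoint supports for different $l$, so
\[
E\Upsilon^2\lesssim\sum_lh_l^{2H-1}\|\Pi_{j(l)}u_l\|_2^2 .
\]
Moreover, $\Upsilon=0$ unless $Q_\ell(T_1)=Q_\ell(T_2)$. By the Cauchy--Schwarz inequality, its conditional mean given either argument has second moment $\lesssim h_\ell E\Upsilon^2$. The variance formula for $U$-statistics bounds the conditional variance of $\langle B,u\rangle$ by a constant times
\[
(h_\ell N^{-1}+N^{-2})E\Upsilon^2\lesssim N^{-2}\sum_lh_l^{2H-1}\|\Pi_{j(l)}u_l\|_2^2 .
\]
The operator defined by the right side has Hilbert--Schmidt norm of order at most
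\[
\frac{2^{J/2}}{N^{2H+1}}\quad(H<\tfrac12),\qquad
\frac{2^{J/2}}{N^2\log n}\quad(H=\tfrac12),\qquad
\frac1{N^2}\Big(\sum_{l=1}^J2^{l(3-4H)}\Big)^{1/2}\quad(H>\tfrac12).
\]
We have $2^J\lesssim\rho_n^{-1/H}$ and $J\lesssim\log n$. In the first four cases of \eqref{rate}, the norm is therefore $\lesssim n\rho_n^2$ provided that, respectively,
\[
\rho_n^{(4H+1)/(2H)}\ge\frac1{nN^{2H+1}},\quad
\rho_n^3\ge\frac1{nN^2\log n},\quad
\rho_n^{3/(2H)}\ge\frac1{nN^2},\quad
\rho_n^2\ge\frac{\sqrt{\log n}}{nN^2}.
\]
Each of these holds by \eqref{rate}. For $H>3/4$ the series converges and the norm is bounded.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:upper}}

By Lemma \ref{lem:screen}, there are $C_0$ and $n_0$ such that the screen rejects with probability at least $1-a/2$ whenever $n\ge n_0$ and $|\cE|>C_0/(nN^2)$. Assume from now on that $|\cE|\le C_0/(nN^2)$. This includes the null hypothesis.

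Given the data of $G_0$, the variables $\Xi_1$ and $\Xi_2$ are independent. If $m_\iota$ and $\Sigma_\iota$ denote their means and covariances, then $S_n$ has mean $\langle m_1,m_2\rangle$ and variance
\[
\langle\Sigma_1m_2,m_2\rangle+\langle\Sigma_2m_1,m_1\rangle+\mathrm{tr}(\Sigma_1\Sigma_2).
\]
Lemmas \ref{lem:mean} and \ref{lem:cov} give
\begin{equation}\label{mse}
E\{(S_n-\|\mu\|^2)^2\mid G_0\}\lesssim\rho_n^2\|\mu\|^2+\rho_n^4 .
\end{equation}

Suppose that $\vb\in\cB_0$. By \eqref{weights}, $E\Phi(\vf)=\int(\vb-\vf)\mathbf v^\top b\lambda$. Since $b\lambda\ge\gamma^2$, its norm is at least $\gamma^2\|\vb-\vf\|_2$ for $\vf\in\cB_0$. Put $\Lambda=\sup_{\vf\in\cB_0}\|\Phi(\vf)-E\Phi(\vf)\|$. The map $\Phi$ is affine on a bounded finite-dimensional set, and each of its coefficients is a sum of at most $n$ independent terms with second moments $O(n^{-2})$. Hence $E\Lambda^2\lesssim1/n$. Also
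\[
\gamma^2\|\vb-\hat\vb_0\|_2\le\|\Phi(\hat\vb_0)\|+\Lambda\le\|\Phi(\vb)\|+\Lambda\le2\Lambda .
\]
Lemma \ref{lem:mean} now gives $E\|\mu\|^2\lesssim\rho_n^2$, and \eqref{mse} gives $E|S_n|\lesssim\rho_n^2$. The screen does not reject under $H_0$. By Markov's inequality, the size is at most $a/2$ for a large enough $C_1$.

Suppose instead that $\|\cC\vb\|_2\ge C_2\rho_n$. Since $\cC\hat\vb_0=\mathbf 0$, we have $\|\vb-\hat\vb_0\|_2\ge C_2\rho_n$ for every value of $\hat\vb_0$. By Lemma \ref{lem:mean}, a large $C_2$ makes $\|\mu\|/\rho_n$ exceed any prescribed constant. In particular we may take $\|\mu\|^2\ge2C_1\rho_n^2$. Then \eqref{mse} yields
\[
P(S_n\le C_1\rho_n^2\mid G_0)\lesssim\rho_n^2/\|\mu\|^2+\rho_n^4/\|\mu\|^4,
\]
and this probability is at most $a/2$ for large $C_2$. \qed

\subsection{Technical details for the lower bounds}

Take $\va=\mathbf 0$, $\mathscr I_i=[0,1]$ and $\vb=(f,0,\ldots,0)^\top$, and fix any $\lambda$ satisfying C3. We construct i.i.d.\ processes $F_i$ with mean $f$ and i.i.d.\ variables $\varepsilon_{im}'$ such that $F_i-f$ and $\varepsilon_{im}'$ satisfy the conditions on the errors in C2 and C4. Setting $\epsilon_i=X_{i1}(F_i-f)$ and $\varepsilon_{im}=X_{i1}\varepsilon_{im}'$ gives an admissible model in which
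\[
Y_{im}^*=X_{i1}\{F_i(T_{im})+\varepsilon_{im}'\}.
\]
We may thus suppose that the values in braces are observed. Unless stated otherwise, $\varepsilon_{im}'=0$.

To prove $\cR_n(\rho)\ge1-a$, it suffices to give one model with $f=0$ and a prior on models with two properties. First, the null law and the mixture law of the data are within $a/2$ in total variation. Second, $\|\cC f\|_2\ge\rho$ with prior probability at least $1-a/2$.

Most of our priors have the form $f=\sum_\iota\theta_\iota f_\iota$, with orthogonal $f_\iota$ and independent uniform signs $\theta_\iota$. Then $\|f\|_2^2=\sum_\iota\|f_\iota\|_2^2$ is nonrandom. Bessel's inequality gives $E\|\cL f\|_2^2\le d\max_\iota\|f_\iota\|_2^2$, so that
\begin{equation}\label{sep}
P\big(\|\cC f\|_2^2<\tfrac12\|f\|_2^2\big)\le2d\,\max_\iota\|f_\iota\|_2^2\big/\|f\|_2^2 .
\end{equation}

We use the existence of a compactly supported, continuously differentiable orthonormal wavelet \cite{Daub}. After an integer translation, a dyadic dilation and a normalization, it gives a nonzero Lipschitz function $\psi$, supported in $[0,1]$ and with $|\psi|\le1$, such that the functions
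\[
\psi_Q(t)=\psi\{(t-\inf Q)/h_j\}\qquad(Q\in\cD_j,\ j\ge0)
\]
are mutually orthogonal. For $Q\in\cD_l$, we also put $\phi_Q(t)=\{1-\mathrm{dist}(t,Q)/h_l\}_+$.

\begin{lem}\label{lem:mask}
Let $H<1$, and let $\mathcal J$ be a finite set of levels. Fix $H'\in(0,H]$, with $H'<H$ if $\mathcal J$ has more than one element. Let $\eta_j\in[0,1]$ for $j\in\mathcal J$. There are a constant $c_0>0$, an admissible model with $f=0$, and admissible models with means
\[
f_\theta=c_0\sum_{j\in\mathcal J}\eta_jh_j^H\sum_{Q\in\cD_j}\theta_Q\psi_Q\qquad(\theta_Q=\pm1)
\]
such that $\|f_\theta\|_\infty\le1$ and $[f_\theta]_H\le1$. The total variation distance between the null law and the uniform mixture over $\theta$ satisfies
\[
\mathrm{TV}^2\lesssim n^2\sum_{j\in\mathcal J}\frac{\eta_j^4\,\bar q_j^{\,2}}{h_j},\qquad
\bar q_j=\begin{cases}
(Nh_j)^{2H'+1},&H'<1/2,\\
(Nh_j)^2\{1+\log(1/h_j)\},&H'=1/2,\\
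(Nh_j)^2,&H'>1/2.
\end{cases}
\]
The constants may depend on $H'$, but not on $\mathcal J$ or the $\eta_j$.
\end{lem}

\begin{proof}
\emph{Construction.} Each subject receives an independent copy of
\[
F=c_0\sum_{j\in\mathcal J}h_j^H\Big\{\sum_{Q\in\cD_j}\zeta_Q\psi_Q+\sum_{l=0}^j2^{(j-l)H'}\sum_{Q\in\cD_l}W_Q^{(j)}\phi_Q\Big\},
\]
in which all the coefficients are independent. The \emph{masks} $W_Q^{(j)}$ have density $\varpi(y)=\cos^2(\pi y/2)$ on $[-1,1]$. The signs $\zeta_Q=\pm1$ have mean zero in the null model. In the model indexed by $\theta$, they have mean $\eta_j\theta_Q$ for $Q\in\cD_j$, so that $EF=f_\theta$.

We have $h_j^H2^{(j-l)H'}=h_l^H2^{-(j-l)(H-H')}$. Hence the terms attached to intervals of level $l$ add up to a function with supremum $\lesssim c_0h_l^H$ and Lipschitz constant $\lesssim c_0h_l^{H-1}$. For $0<H<1$ we have $\sum_lh_l^H\min(1,x/h_l)\lesssim x^H$. A small $c_0$ therefore ensures $\|F\|_\infty\le1/2$ and $[F]_H\le1/2$ for all values of the coefficients. The same bounds hold for $EF$, so all the models are admissible.

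\emph{A more informative experiment.} Condition on all the times, and consider subject $i$. Let $d_m=\min_{m'\ne m}|T_{im}-T_{im'}|$. For each $j\in\mathcal J$ and $Q\in\cD_j$, we reveal a variable $O_{iQ}$ as follows.
\begin{itemize}
\item If $Q$ contains no time of the subject, $O_{iQ}$ is a constant.
\item Suppose that $Q$ contains a time $T_{im}$ with $d_m>2h_j$, which is then its only time. Let $l\le j$ be the smallest level with $2h_l<d_m$, so that $d_m\le4h_l$. The function $\phi_{Q_l(T_{im})}$ equals one at $T_{im}$ and vanishes at the other times of the subject. We reveal
\[
O_{iQ}=W^{(j)}_{Q_l(T_{im})}+x\zeta_Q,\qquad x=2^{-(j-l)H'}\psi_Q(T_{im}).
\]
\item In the remaining case, we reveal $O_{iQ}=\zeta_Q$.
\end{itemize}
We also reveal all the masks not used above. The revealed variables determine every $F_i(T_{im})$, so it suffices to bound the total variation distance for them. No mask is used twice, because a used mask belongs to one $j$ and affects just one time. The revealed variables are therefore independent in each model, and the law of the unused masks is the same in all models.

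\emph{Information in one variable.} Let $E_0$ denote the null expectation given the times, and put $z_{iQ}=E_0(\zeta_Q\mid O_{iQ})$. The likelihood ratio of $O_{iQ}$ is $1+\eta_j\theta_Qz_{iQ}$. Put $q_{iQ}=E_0z_{iQ}^2$, which is $0$ in the first case and $1$ in the third. In the second case, with $\varpi_\pm=\varpi(\cdot\mp x)$,
\[
q_{iQ}=\frac12\int\frac{(\varpi_+-\varpi_-)^2}{\varpi_++\varpi_-}
\le\int(\sqrt{\varpi_+}-\sqrt{\varpi_-})^2
\le4x^2\int\{(\sqrt\varpi)'\}^2=\pi^2x^2 .
\]
In all three cases,
\[
q_{iQ}\lesssim\sum_m\ind\{T_{im}\in Q\}\min\{1,(h_j/d_m)^{2H'}\}.
\]
We have $P(d_m\le y\mid T_{im})\lesssim\min(1,Ny)$. Averaging over the times gives
\begin{equation}\label{qbar}
Eq_{iQ}\lesssim Nh_j\cdot h_j^{2H'}\int_{h_j}^\infty y^{-2H'-1}\min(1,Ny)\,\mathrm dy\lesssim\bar q_j .
\end{equation}

\emph{The mixture.} Given the times, the second moment of the mixture likelihood ratio is
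\[
1+\chi^2=\prod_{j\in\mathcal J}\prod_{Q\in\cD_j}\frac12\Big\{\prod_i(1+\eta_j^2q_{iQ})+\prod_i(1-\eta_j^2q_{iQ})\Big\}.
\]
For $x_i\ge0$, the expression $\frac12\{\prod_i(1+x_i)+\prod_i(1-x_i)\}$ is the sum of $\prod_{i\in S}x_i$ over sets $S$ of even size. Every such set can be split into pairs, so the sum is at most $\prod_{i<i'}(1+x_ix_{i'})$. Thus
\[
1+\chi^2\le\exp(\Gamma),\qquad\Gamma=\sum_{j\in\mathcal J}\eta_j^4\sum_{Q\in\cD_j}\sum_{i<i'}q_{iQ}q_{i'Q}.
\]
The conditional total variation distance is at most $\min\{1,\frac12(\exp\Gamma-1)^{1/2}\}\le\Gamma^{1/2}$. The times have the same law in all models, so $\mathrm{TV}^2\le E\Gamma$. The independence of the subjects and \eqref{qbar} complete the proof.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:lower}}

The risk $\cR_n$ is nonincreasing and \eqref{rate} has at most four terms. It therefore suffices to treat each term separately. Below, $c>0$ is a sufficiently small constant.

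\emph{The term $1/n$.} Fix $u\notin\mathrm{span}\,V$ with $\|u\|_\infty\le1/2$ and $[u]_H\le1/2$. Let $F_i=\zeta_iu$, where the signs $\zeta_i$ have mean $0$ under the null and mean $cn^{-1/2}$ under the alternative. The $\chi^2$ divergence for the signs is $(1+c^2/n)^n-1\le\exp(c^2)-1$, and $\|\cC f\|_2^2=c^2\|\cC u\|_2^2/n$.

\emph{The term $\sigma^2$.} Divide the domain into $M$ equal cells, and let $\vartheta$ take an independent uniform sign on each. We let $M\to\infty$ with everything else fixed. With probability tending to one, the $nN$ times fall in distinct cells, and then the $\vartheta(T_{im})$ are independent uniform signs. On this event, the mixture of the alternatives $F_i=f=\sigma\vartheta$ gives the same law as the null model with $F_i=0$ and $\varepsilon_{im}'$ uniform on $\{-\sigma,\sigma\}$. Separation follows from \eqref{sep}, applied to the restrictions of $f$ to the cells.

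\emph{The term $(nN^2)^{-2H}$.} Under the null, let $F_i=c_0h_j^H\sum_{Q\in\cD_j}\zeta_{iQ}\psi_Q$ with independent uniform signs. This is admissible for a small constant $c_0$. Under the alternative, let
\[
F_i=f=c_0h_j^H\,\vartheta\sum_{Q\in\cD_j}\psi_Q .
\]
Given the times, the two laws coincide unless two times share one of the $M$ cells, or two times of the same subject share an interval of $\cD_j$. Hence
\begin{equation}\label{collision}
\limsup_{M\to\infty}\mathrm{TV}\lesssim nN(N-1)h_j .
\end{equation}
Choose $h_j\asymp c/(nN^2)$. Then $\|f\|_2^2\asymp h_j^{2H}$, and \eqref{sep} applies as before.

\emph{The remaining term for $H<3/4$.} Apply Lemma \ref{lem:mask} with $\mathcal J=\{j\}$, $H'=H$ and $\eta_j=1$. Write $h=h_j$. The resulting bounds and our choices of $h$ are
\[
\begin{array}{lll}
H<1/2:&\mathrm{TV}^2\lesssim n^2N^{4H+2}h^{4H+1},&h\asymp c\,(nN^{2H+1})^{-2/(4H+1)},\\[2pt]
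H=1/2:&\mathrm{TV}^2\lesssim n^2N^4h^3\{1+\log(1/h)\}^2,&h\asymp c\,(nN^2\log n)^{-2/3},\\[2pt]
H>1/2:&\mathrm{TV}^2\lesssim n^2N^4h^3,&h\asymp c\,(nN^2)^{-2/3}.
\end{array}
\]
For $H=1/2$ we may assume $N\le n$, since otherwise the term is smaller than $1/n$. Then $\log(1/h)\lesssim\log n+\log(1/c)$. In each case, a small $c$ gives $\mathrm{TV}\le a/2$. Moreover, $\|f_\theta\|_2^2\asymp h^{2H}$ has the order of the required term. The right side of \eqref{sep} is $2dh$, which tends to zero as $n\to\infty$, uniformly in $N$.

\emph{The term for $H=3/4$.} Apply Lemma \ref{lem:mask} with $H'=2/3$ and $\mathcal J=\{1,\ldots,J_0\}$, where $J_0=\lfloor\frac12\log_2n\rfloor$. Take
\[
\eta_j^2=\frac{c\,h_j^{-3/2}}{nN^2\sqrt{J_0}},
\]
which is at most one because $h_j^{-3/2}\le n^{3/4}$. Then
\[
\mathrm{TV}^2\lesssim n^2N^4\sum_j\eta_j^4h_j^3=c^2,\qquad
\|f_\theta\|_2^2\asymp\sum_j\eta_j^2h_j^{3/2}=\frac{c\sqrt{J_0}}{nN^2}.
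\]
All levels contribute equally to $\|f_\theta\|_2^2$. The right side of \eqref{sep} is therefore at most $2d/J_0$, which tends to zero. \qed

\subsubsection*{Proof of Proposition \ref{prop}}

(i) Put the prior $\vb=(\vartheta,0,\ldots,0)^\top$ on $\cB$. Given the data, the signs of the cells containing no time remain uniform. The Bayes risk is thus at least $1-nN/M$. Let $M\to\infty$.

(ii) Use the construction leading to \eqref{collision} with $j=0$. For $N=1$, both the total variation distance and the right side of \eqref{sep} tend to zero as $M\to\infty$, while $\|f\|_2=c_0\|\psi\|_2$.

(iii) Choose $h_j\asymp n^{-1/(rH+2)}$ and put $\pi_n=c/(nh_j)$. Consider the law with mass $\pi_n/2$ at each of $\pm1$ and mass $1-\pi_n$ at zero. Under the null, let $F_i=\sum_{Q\in\cD_j}\zeta_{iQ}\psi_Q$, with independent coefficients from this law. Then $\|F_i\|_\infty\le1$, $[F_i]_H\lesssim h_j^{-H}$ and $P(F_i\not\equiv0)\le\pi_n/h_j$. Hence
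\[
E[F_i]_H^r\lesssim\pi_nh_j^{-1-rH}\lesssim c,
\]
and the moment condition holds for small $c$.

Under the alternative, let $F_i=f=\vartheta\sum_{Q\in\cD_j}\psi_Q$, where the values of $\vartheta$ on the $M$ cells are now drawn independently from the same three-point law. Condition on times that fall in distinct cells. In both the null law and the mixture, the blocks of observations indexed by $(i,Q)$ are independent. A block with one time has the same law in both. A block with several times is identically zero, in either law, except with probability at most $N\pi_n$. The expected number of such blocks is $\lesssim nN^2h_j$. Since $N$ is fixed, $\limsup_M\mathrm{TV}\lesssim nh_j\pi_n=c$.

Finally, as $M\to\infty$, we have $E\|\cL f\|_2^2\le d/M\to0$. The variable $\|f\|_2^2$ has mean $\pi_n\|\psi\|_2^2$ and variance at most $1/M$. Thus $\|\cC f\|_2^2$ converges in probability to $\pi_n\|\psi\|_2^2$, which is of order $n^{-1+1/(rH+2)}$. \qed

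\end{document}
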